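# The Capacity Cost of Noise Facilitation in Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internal noise can improve recall in associative memories built from overlapping clusters, by raising the probability $P_{c_i}$ that a cluster removes $i$ external errors. For a fixed network the stored patterns are unchanged, so the improvement appears to be free. We ask how many patterns a network can store if its clusters are to reach prescribed values $P_{c_1}\ge\dots\ge P_{c_t}$.

We determine the answer to within a constant number of bits per cluster. In a subspace memory, a cluster of $N$ neurons costs $(\frac12P_{c_1}+\sum_iP_{c_i})\log_2N$ bits on average, and no form of internal noise lowers this cost. For unrestricted pattern sets the term $\frac12P_{c_1}$ disappears. The law holds for every wiring in which each neuron lies in a bounded number of clusters and two clusters share at most one neuron. For random wirings it holds up to order $N/\log N$ clusters per neuron, even if the patterns are tailored to the wiring. For unrestricted pattern sets and many clusters per neuron, a geometric wiring is polynomially cheaper.

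## I. Introduction

An associative memory, in the brain or in hardware, is judged by how many patterns it holds and by how much corruption it can undo. Memories whose patterns obey local linear constraints do well on both counts [2]. Their neurons are grouped into overlapping clusters, each cluster removes a few errors, and corrections spread through the overlaps.

Karbasi, Salavati, Shokrollahi, and Varshney [1] found that such a memory can recall better when its neurons are noisy. Their analysis rests on the probability $P_{c_i}$ that a cluster corrects $i$ errors. Noise can raise these probabilities while the pattern set stays the same. This leaves open which networks are able to benefit. We therefore ask: *how many patterns can a memory hold if some level of noise is to give it prescribed values of $P_{c_1},\dots,P_{c_t}$?*

The difficulty lies in the overlaps. Weights are learned from the patterns, so the constraints of different clusters may be dependent, and the same redundancy may serve several clusters. The network simulated in [1], for example, has about 1000 constraints on 400 neurons.

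We show that when overlaps are small, essentially no such sharing is possible. Suppose $n$ neurons with $Q$ states form $L$ clusters of size $N$, each neuron lies in a fixed number of clusters, and two clusters share at most one neuron. For nonincreasing targets $P_{c_i}$, the largest pattern set $\mathcal X$ of a subspace memory satisfies
$$
\log|\mathcal X|=n\log Q-\Big(\tfrac12P_{c_1}+\sum_{i=1}^tP_{c_i}\Big)L\log N+O(L). \tag{1}
$$
Thus noise can only exploit redundancy that the pattern set already has. In particular, a memory that is as large as single-error correction allows corrects multiple errors with probability tending to zero as $N$ grows, at every noise level. We also prove (1) for random wirings with many clusters per neuron.

### A. Related Work

Exponential capacity with correction of many errors has been obtained in several architectures [2]–[4]. The capacity theorem in [1], [2] constructs exponentially many patterns but does not relate the exponent to the $P_{c_i}$. Noise also helps iterative decoders approach maximum-likelihood performance [5].

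A clustered memory is a Tanner code [6], and counting constraints bounds its size from below. The count is not an upper bound in general, since lifted codes [7] and algebraic expander codes [8] exceed it. Our geometric example uses the mechanism of [7]. The standard upper bound, from Shearer's inequality [9], charges each cluster only a $1/d$ share of its redundancy when every neuron lies in $d$ clusters. We remove this factor.

The closest sharp result that we know is the rank formula for sparse random matrices of Coja-Oghlan et al. [10]. It treats linear constraints whose coefficients are drawn independently of the graph. Our bounds allow nonlinear pattern sets chosen after the graph, and clusters that succeed only some of the time.

Several of our tools have earlier sources. Random orderings appear in Radhakrishnan's entropy proof of Brégman's theorem [11] and in bounds for locally recoverable codes [12]. The exponent $i+\frac12$ goes back to Halász [13], and Appendix A adapts the dual-set argument of Nguyen and Vu [14]. The weights in our construction come from Berlekamp's Lee-metric codes [15]. Appendix B combines first-moment entropy bounds [16], [17] with independent copies, as in [18], and with conditioning on random coordinates, as in [19].

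## II. Associative Memory Model

Logarithms are natural. We fix integers $Q\ge2$ and $t\ge1$. From here on, constants in $O(\cdot)$ depend only on $Q$ and $t$.

### A. Notation and basic structure

There are $n$ pattern neurons with states in $\mathcal Q=\{0,\dots,Q-1\}$. The *contracted graph* $\widetilde G$ groups them into $L$ clusters. Each cluster has $N$ neurons and each neuron lies in $d\ge2$ clusters, so $nd=LN$. We assume $L\ge N>2t$ and label the positions in a cluster by $[N]=\{1,\dots,N\}$.

The restriction of $x$ to cluster $\ell$ is the subpattern $x^{(\ell)}$. A memory stores a nonempty set $\mathcal X\subseteq\mathcal Q^n$, whose *redundancy* is
$$R=n\log Q-\log|\mathcal X|.$$

### B. Noise model

An *$i$-error* picks $i$ positions of a subpattern uniformly at random and changes each by $\pm1$. The signs are independent and fair, except at the states $0$ and $Q-1$, where we take the sign that stays in $\mathcal Q$.

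We allow arbitrary internal noise. Each cluster has a *local rule*, which is any randomized map from corrupted subpatterns to estimates. Following [1], $P_{c_i}$ is the probability that the rule undoes an $i$-error, averaged over clusters and over patterns in $\mathcal X$. A different rule may be used for each $i$. Our bounds therefore hold even if the noise level is tuned separately for each $P_{c_i}$.

### C. Recall algorithms

A *general memory* has any pattern set and any local rules. A *subspace memory* has real matrices $W^{(\ell)}$ with $W^{(\ell)}x^{(\ell)}=0$ for all $x\in\mathcal X$. On input $y$, its rule subtracts a correction whose distribution depends only on the *syndrome* $W^{(\ell)}y$.

The main example is Algorithm 1 of [1], which repeats two steps.

1. Each constraint neuron adds noise, uniform on $[-\nu,\nu]$, to its entry of the current syndrome. It sends the sign of the result if the magnitude exceeds $\psi$, and sends $0$ otherwise.
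2. Each pattern neuron multiplies its incoming messages by the signs of their weights, averages them, and adds noise uniform on $[-\upsilon,\upsilon]$. If the result $g$ has $|g|>\varphi$, the neuron moves by $-\operatorname{sign}(g)$.

Algorithm 2 of [1] reverts a cluster that ends a call unsatisfied and later calls it again.

By induction, all moves of a cluster depend on its input only through the initial syndrome. So one call, or any sequence of calls with reversion, is a subspace rule. If intermediate states are also clipped to $\mathcal Q$, as mentioned in [1], our bounds for general memories apply.

## III. Pattern Retrieval Capacity

A *profile* is a vector $p$ with $1\ge p_1\ge\dots\ge p_t\ge0$. For either class of memories, let $R^*(p)$ be the least redundancy on $\widetilde G$ subject to $P_{c_i}\ge p_i$ for all $i\le t$. Define
$$
\sigma(p)=\begin{cases}p_1+\dots+p_t&\text{for general memories,}\\[2pt] \frac12p_1+(p_1+\dots+p_t)&\text{for subspace memories.}\end{cases}
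$$
Statements involving $R^*$ and $\sigma$ apply to both classes. This section constructs memories, and Section IV shows that they are optimal. We begin with the weights.

**Lemma 1** (after [15]). *Let $1\le\tau\le t$ and let $r$ be a prime with $2N<r\le4N$. Put*
$$w_j=\sum_{s=1}^{\tau}(j^{2s-1}\bmod r)\,(2\tau r)^{s-1},\qquad j\in[N].$$
*Let $z\in\mathbb Z^N$ satisfy $0<\|z\|_1\le2\tau$. Then the sums $\sum_jz_jj^{2s-1}$, $1\le s\le\tau$, do not all vanish modulo $r$, and $w\cdot z\ne0$.*

*Proof.* Let $A$ be the multiset in $\mathbb F_r$ containing $\operatorname{sign}(z_j)j$ with multiplicity $|z_j|$. If all the sums vanish, then the odd power sums of $A$ vanish up to order $2\tau-1$. Since $|A|\le2\tau<r$, Newton's identities show that all its odd elementary symmetric functions vanish. Hence $A=-A$. This is impossible, because $\pm1,\dots,\pm N$ are distinct modulo $r$ and $A$ never contains both $j$ and $-j$.

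Each integer $\sum_jz_j(j^{2s-1}\bmod r)$ has magnitude below $2\tau r$. So $w\cdot z=0$ would force all of them to be zero, which we have just excluded. ∎

**Theorem 1.** *For every contracted graph and every profile,*
$$R^*(p)\le\sigma(p)L\log N+O(L).$$

*Proof.* Choose $\tau_\ell\in\{0,\dots,t\}$ so that exactly $\lceil p_iL\rceil$ clusters have $\tau_\ell\ge i$. We make cluster $\ell$ correct every $i$-error with $i\le\tau_\ell$. The rounding will cost $O(\log N)=O(L)$.

For a general memory, record for each cluster the $\tau_\ell$ residues $\sum_jx_j^{(\ell)}j^{2s-1}\bmod r$. Let $\mathcal X$ be the largest set of patterns with the same record. Then $R\le\sum_\ell\tau_\ell\log r$. By Lemma 1, the residues of a corrupted subpattern identify the error.

For a subspace memory, call the first $2t+1$ neurons of each cluster its *anchors*. Let $X$ be uniform among the patterns in which every anchor has state $1$. This restriction costs $O(L)$ redundancy. Let $w^{(\ell)}$ be the vector of Lemma 1 for $\tau_\ell$, or zero if $\tau_\ell=0$.

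When $\tau_\ell\ge1$, the integer $w^{(\ell)}\cdot X^{(\ell)}$ has variance $O(N^{2\tau_\ell+1})$. An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$ [20]. The vector $(w^{(\ell)}\cdot X^{(\ell)})_\ell$ therefore has entropy
$$H\le\sum_{\ell:\tau_\ell\ge1}(\tau_\ell+\tfrac12)\log N+O(L)=\sigma(p)L\log N+O(L).$$
Its most likely value $(b_\ell)$ has probability at least $e^{-H}$. Let $\mathcal X$ consist of the patterns in the support of $X$ that give this value.

It remains to make the constraints homogeneous. Give cluster $\ell$ the single row defined by
$$
W^{(\ell)}z=w^{(\ell)}\cdot z-b_\ell z_1+\sum_{j=2}^{2t+1}M^{j-1}(z_j-z_1),
$$
where $M$ is a large integer. This row annihilates all stored subpatterns.

Suppose $z$ is an integer vector with $\|z\|_1\le2\tau_\ell$ and $W^{(\ell)}z=0$. For large $M$ this forces $z_1=\dots=z_{2t+1}$, and the norm bound makes the common value zero. Then $w^{(\ell)}\cdot z=0$, so $z=0$. Distinct errors of weight at most $\tau_\ell$ thus have distinct syndromes. ∎

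This subspace memory can be operated by the noisy neurons of [1].

**Lemma 2.** *Let $0<\upsilon<1$ and $\nu<\frac12$. In the subspace memory above, call Algorithm 1 on cluster $\ell$, with reversion, until the cluster is satisfied. For suitable thresholds this corrects each $i$-error, $1\le i\le\tau_\ell$, with probability arbitrarily close to one.*

*Proof.* Use $\tau=\tau_\ell$ iterations per call, $\psi=\frac12$, and $\varphi=1+\upsilon(1-2\delta)$ with $0<\delta<\frac12$. The entries $W_j$ of the row are nonzero integers. If the current error is $z$, the constraint neuron sends $y=\operatorname{sign}(Wz)$. If $y=0$, nothing moves. Otherwise each neuron independently moves by $-\operatorname{sign}(W_j)y$ with probability $\delta$.

While $z$ is a nonzero part of the original error, we have $y\ne0$, and some $j$ has $\operatorname{sign}(W_jz_j)=y$. Moving that neuron alone removes one error. So a call succeeds with probability at least $\delta^\tau(1-\delta)^{N\tau}$.

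Ending in a wrong satisfied state takes more than $\tau$ moves, which has probability at most $(N\tau\delta)^{\tau+1}$. The ratio of this bound to the previous one tends to zero with $\delta$. ∎

## IV. Recall Performance Analysis

We now show that no choice of patterns, weights, or noise does better. The proofs in this section do not use monotonicity of $p$.

We need two consequences of Jensen's inequality. For distributions $\mu,q$ and a function $f$,
$$
\mathbb E_\mu f\le D(\mu\|q)+\log\sum_{a\in\operatorname{supp}\mu}q(a)e^{f(a)}, \tag{2}
$$
where $D$ is relative entropy. For $K\sim\operatorname{Bin}(m,\theta)$,
$$
\mathbb E\log(1+K)\ge-\log\mathbb E\frac1{1+K}\ge\log(m\theta). \tag{3}
$$

Consider one cluster, a stored subpattern $a$, and a set $F\subseteq[N]$ with $|F|\ge t$. Let $s_i(a,F)$ be the probability of undoing an $i$-error on $a$, given that all its positions lie in $F$. Write
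$$\sigma(a,F)=\sigma\big(s_1(a,F),\dots,s_t(a,F)\big)\le t+\tfrac12.$$
The next lemma says that the subpatterns of a successful cluster are far from every product distribution that is well spread on $F$.

**Lemma 3.** *Let $m=|F|\ge t$. Let $q=\prod_jq_j$ be a product distribution on $\mathcal Q^N$ with $\min q_j\ge1/(2Q)$ for $j\in F$. Every distribution $\mu$ on stored subpatterns satisfies*
$$D(\mu\|q)\ge\mathbb E_{a\sim\mu}[\sigma(a,F)]\log m-O(1).$$

*Proof for general memories.* Fix $i\le t$, and let $\Pi(a\mid y)$ be the probability that the rule maps $y$ to $a$. Any word $y$ obtained from $a$ by an $i$-error in $F$ arises with conditional probability at most $1/\binom mi$. It also satisfies $q(y)\ge(2Q)^{-i}q(a)$. Therefore
$$\sum_yq(y)\Pi(a\mid y)\ge(2Q)^{-i}\binom mi s_i(a,F)\,q(a).$$
Summed over $a$, the left side is at most $1$. Hence $\sum_aq(a)s_i(a,F)m^i=O(1)$.

For $s\in[0,1]$, convexity gives $m^s\le1+sm$. By induction on $t$,
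$$m^{s_1+\dots+s_t}\le1+\sum_{i=1}^ts_im^i.$$
Thus $\sum_aq(a)m^{\sigma(a,F)}=O(1)$, and (2) gives the claim.

*Proof for subspace memories.* Let $W$ be the matrix of the cluster and $\rho=q(\{x:Wx=0\})$. By (2) with $f=0$, we have $D(\mu\|q)\ge\log(1/\rho)$. Appendix A proves that, for every stored $a$ and every $i\le t$,
$$
s:=s_i(a,F)\ge m^{-1/4}\quad\text{implies}\quad\rho=O\big(s^{-2}m^{-i-1/2}\big). \tag{4}
$$

It suffices to show $\log(1/\rho)\ge\sigma(a,F)\log m-O(1)$ for each $a$. If no index meets the hypothesis of (4), then $\sigma(a,F)\log m=O(1)$ and we are done. Otherwise take the largest such index $i$. Then
$$
\begin{aligned}
\sigma(a,F)\log m&\le(i+\tfrac12)\log m-(1-s)\log m+O(1),\\
\log(1/\rho)&\ge(i+\tfrac12)\log m-2\log(1/s)-O(1).
\end{aligned}
$$
If $s\ge\frac12$, then $2\log(1/s)=O(1)$. If $s<\frac12$, then $2\log(1/s)\le\frac12\log m\le(1-s)\log m$. Either way the claim follows. ∎

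We next add these costs over overlapping clusters. For the rest of this section $X$ is uniform on $\mathcal X$, so $R=n\log Q-H(X)$. Put $\sigma_\ell=\mathbb E\,\sigma(X^{(\ell)},[N])$, computed with the rules of cluster $\ell$. A memory with $P_{c_i}\ge p_i$ for all $i$ has
$$\sum_\ell\sigma_\ell\ge\sigma(p)L. \tag{5}$$

**Theorem 2.** *If any two clusters share at most one neuron, then*
$$R^*(p)\ge\sigma(p)L(\log N-d+1)-O(L).$$
*Consequently $R^*(p)=\sigma(p)L\log N+O(dL)$.*

*Proof.* We may assume $\log N\ge d-1$. Give the clusters independent priorities $\theta_\ell$, uniform on $[0,1]$, and assign each neuron to its cluster of highest priority. Let $F_\ell$ be the set of neurons assigned to $\ell$, and let $F_\ell'$ be the rest of that cluster.

Reveal the sets $F_\ell$ in order of decreasing priority. They partition the neurons, and $F'_\ell$ is revealed before $F_\ell$. The chain rule gives
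$$
R\ge\sum_\ell R_\ell,\qquad R_\ell=|F_\ell|\log Q-H(X_{F_\ell}\mid X_{F_\ell'})\ge0.
$$

Suppose $|F_\ell|\ge t$, and condition on a value of $X_{F'_\ell}$. Apply Lemma 3 with $\mu$ the conditional law of $X^{(\ell)}$, and with $q$ uniform on $F_\ell$ and fixed to that value on $F'_\ell$. Averaging over the value gives
$$R_\ell\ge\mathbb E_X[\sigma(X^{(\ell)},F_\ell)]\log|F_\ell|-O(1).$$

No other cluster contains two neurons of cluster $\ell$. So, given $\theta_\ell$, these neurons belong to $F_\ell$ independently, each with probability $\theta_\ell^{d-1}$. In particular, $F_\ell$ is uniform given its size, and a uniform $i$-subset of it is a uniform $i$-subset of the cluster. Averaging over priorities therefore yields
$$\mathbb ER_\ell\ge\sigma_\ell\,\mathbb E\log(1+|F_\ell|)-O(1).$$
Here the sizes below $t$ are covered by $R_\ell\ge0$. Finally, (3) gives
$$\mathbb E\log(1+|F_\ell|)\ge\int_0^1\log(N\theta^{d-1})\,d\theta=\log N-d+1.$$
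Sum over $\ell$ and use (5). The matching upper bound is Theorem 1. ∎

This proves (1). The lower bound also extends to irregular graphs with the same overlap condition, cluster sizes $n_\ell\ge t$, and neuron degrees at most $d$. Pad the degrees to $d$ with one-neuron clusters and drop their nonnegative terms. The same proof gives $R\ge\sum_\ell\sigma_\ell(\log n_\ell-d+1)-O(L)$.

Theorem 2 limits noise facilitation directly. Suppose a subspace memory has $P_{c_1}=1$ under some rule and has $R\le\frac32L\log N+KL$, where $K\ge0$. For bounded $d$ and $K$, this is nearly the least possible redundancy. Then at every noise level,
$$P_{c_2}+\dots+P_{c_t}=O\!\left(\frac{K+d}{\log N}\right).$$

### A. Random contracted graphs

Theorem 2 loses its force when $d$ reaches $\log N$. On random graphs, which are the setting of the asymptotic analysis in [1], the law holds much further.

**Theorem 3.** *Fix $d$ and $N$ with $d\le N/(6t^2Q^2\log N)$, and choose $\widetilde G$ uniformly among contracted graphs with these degrees. With probability tending to one as $n\to\infty$, every profile satisfies*
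$$R^*(p)=\sigma(p)L\log N+O(L).$$

The range of $d$ is optimal up to a constant factor, since $R\le n\log Q=(LN/d)\log Q$.

The proof uses the following inequality, established in Appendix B. It holds for all distributions simultaneously, which allows the patterns to depend on the graph.

**Lemma 4.** *Fix $d$, $N$, and $\delta>0$. With probability tending to one, $\widetilde G$ has the following property. For every random vector $X\in\mathcal Q^n$ there is a set $S$ of neurons with*
$$H(X)\le\sum_\ell H(X^{(\ell)}\mid X_S)-(d-1)\sum_jH(X_j\mid X_S)+\delta n.$$

*Proof of Theorem 3.* Apply Lemma 4 with $\delta=d/N$, so that $\delta n=L$. Given $X_S$, let $\mu_\ell$ be the conditional law of $X^{(\ell)}$, let $q_j$ be that of $X_j$, and put $q^{(\ell)}=\prod_{j\in\ell}q_j$. Since $D(\mu_\ell\|q^{(\ell)})=\sum_{j\in\ell}H(q_j)-H(\mu_\ell)$, the lemma rearranges to
$$
R\ge\sum_\ell\mathbb E\Big[D(\mu_\ell\|q^{(\ell)})+\frac1d\sum_{j\in\ell}\big(\log Q-H(q_j)\big)\Big]-L. \tag{6}
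$$

Fix $\ell$ and the value of $X_S$. Let $F$ be the set of positions with $\min q_j\ge1/(2Q)$, and let $b=N-|F|$. By Pinsker's inequality, each position outside $F$ has $\log Q-H(q_j)\ge1/(2Q^2)$. The second term in the bracket is therefore at least
$$\frac b{2Q^2d}\ge3t^2\frac bN\log N.$$

We claim that the first term satisfies
$$D(\mu_\ell\|q^{(\ell)})\ge\mathbb E_{a\sim\mu_\ell}[\sigma(a,[N])]\log N-3t^2\frac bN\log N-O(1).$$
If $b>N/2$, the right side is nonpositive because $\sigma\le t+\frac12$. If $b\le N/2$, an $i$-error has a position outside $F$ with probability at most $ib/N$. So $s_i(a,F)\ge s_i(a,[N])-ib/N$, and the claim follows from Lemma 3 with $|F|\ge N/2$.

Add the two terms and average over $X_S$. Each summand in (6) is then at least $\sigma_\ell\log N-O(1)$. Now use (5) and Theorem 1. ∎

### B. Designed contracted graphs

For large $d$, small overlaps alone do not imply the law for general memories.

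**Theorem 4.** *Let $N=2^h$ with $N\ge Q$ and $N>2t$, and let $2\le d\le N$. There is a contracted graph in which any two clusters share at most one neuron, and a general memory on it, with $P_{c_1}=\dots=P_{c_t}=1$ and*
$$R\le\frac{2tN^{0.585}}d\,L\log N.$$

*Proof.* The neurons are the points $(u,v)\in\mathbb F_N^2$. The clusters are the $L=dN$ lines $v=\alpha u+\beta$ with $\alpha$ in a fixed set of $d$ slopes. Identify $\mathcal Q$ with a subset of $\mathbb F_N$. On each line, record
$$\sum_ux(u,\alpha u+\beta)\,u^s,\qquad0\le s<2t.$$
By the Vandermonde determinant, the changes in these sums identify any $t$ or fewer errors on the line.

The indicator function of the line is
$$1-(v+\alpha u+\beta)^{N-1}=1-\prod_{k=0}^{h-1}\big(v^{2^k}+\alpha^{2^k}u^{2^k}+\beta^{2^k}\big).$$
All these functions lie in the span of the same $3^h$ monomials in $u,v$. The recorded linear forms thus span a space of dimension at most $2t\,3^h\le2tN^{1.585}$. The largest set of patterns with a common record has $R\le2tN^{1.585}\log N$. ∎

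Take $d=\lfloor N^{0.9}\rfloor$ and let $N$ grow. The redundancy per cluster tends to zero for this wiring, and for any disjoint union of copies of it. For a large random wiring with the same degrees, it is $t\log N+O(1)$.

## V. Discussion

Noise facilitation leaves the capacity of a given network unchanged, as observed in [1]. Our results show that the network must already have given up the corresponding capacity. To leading order, the amount depends on the profile only through $\sigma(p)$. In a subspace memory the first correctable error costs $\frac32\log N$ per cluster, and each further error costs $\log N$.

The law is sharp for large clusters with small overlaps. It gives no numerical prediction for the small, heavily overlapping network simulated in [1]. The optimal construction also uses large integer weights and many calls of Algorithm 1. Our lower bounds on redundancy apply to a single call as well, but we do not know whether a single call can attain them.

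Two questions about wiring remain. For general memories with small overlaps, sharing is impossible to leading order when $d=o(\log N)$ and possible when $d\gg N^{0.585}$. The transition between these ranges is unknown. It is also open whether subspace memories can gain from a designed wiring with small overlaps.

## Appendix A: Proof of (4)

We may assume that $m$ exceeds a constant depending on $Q$ and $t$, since otherwise (4) follows from $\rho\le1$.

The columns $w_j$ of $W$ generate a torsion-free abelian group, which we identify with $\mathbb Z^g$. For $j\in F$, the characteristic function of $q_j$ satisfies
$$|\hat q_j(\theta)|^2\le1-4q_j(0)q_j(1)\sin^2\pi\theta\le\exp(-Q^{-2}\sin^2\pi\theta).$$
Fourier inversion on the torus $(\mathbb R/\mathbb Z)^g$ gives
$$
\rho\le\int e^{-\Phi(\xi)/(2Q^2)}\,d\xi,\qquad\Phi(\xi)=\sum_{j\in F}\sin^2\pi\langle w_j,\xi\rangle. \tag{7}
$$

Let $U=\lfloor m^{1/4}\rfloor$ and fix an integer $1\le u\le U$. The set $T_u=\{\Phi\le u\}$ has measure $\lambda_u>0$. For $v\in\mathbb Z^g$ define
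$$\|v\|=\Big(\frac1{\lambda_u}\int_{T_u}\sin^2\pi\langle v,\xi\rangle\,d\xi\Big)^{1/2}.$$
This function is even and satisfies the triangle inequality. Also $\sum_{j\in F}\|w_j\|^2\le u$. Hence a random $i$-error $z$ on $a$, with positions in $F$, has $\mathbb E\|Wz\|\le i\sqrt{u/m}$.

Put $\gamma=(2i/s)\sqrt{u/m}$, so that $\gamma\le2tm^{-1/8}\le\frac12$. Let $B$ be the set of syndromes $Wz$ of such errors with $\|Wz\|\le\gamma$. By Markov's inequality, with probability at least $s/2$ the rule succeeds and $Wz\in B$.

Each error has probability at most $1/\binom mi$, and the rule sees only the syndrome. So each syndrome contributes at most $1/\binom mi$ to the probability of success. It follows that
$$|B|\ge\frac s2\binom mi\ge2.$$

Let $k=\lfloor1/(2\gamma)\rfloor\ge1/(4\gamma)$. Finite nonempty subsets of $\mathbb Z^g$ satisfy $|A+A'|\ge|A|+|A'|-1$. The $k$-fold sumset of $B$ therefore has at least $k|B|/2$ elements. Each element $v$ of it has $\|v\|\le\frac12$, so
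$$\int_{T_u}\cos2\pi\langle v,\xi\rangle\,d\xi=\lambda_u(1-2\|v\|^2)\ge\frac{\lambda_u}2.$$
Bessel's inequality for the indicator of $T_u$ gives $\frac{k|B|}2\cdot\frac{\lambda_u^2}4\le\lambda_u$. Thus
$$\lambda_u\le\frac{32\gamma}{|B|}=O\big(\sqrt u\,s^{-2}m^{-i-1/2}\big).$$
Substituting in (7),
$$\rho\le\sum_{u=1}^U\lambda_ue^{-(u-1)/(2Q^2)}+e^{-U/(2Q^2)}=O\big(s^{-2}m^{-i-1/2}\big).\qquad∎$$

## Appendix B: Proof of Lemma 4

Generate $\widetilde G$ by matching the $nd$ neuron sockets uniformly to the $LN$ cluster sockets. For fixed degrees, the result has no repeated edge with probability bounded away from zero, and it is then uniform [21]. It suffices to work in this model.

We use the standard bounds on types, that is, empirical distributions [20]. Words of length $m$ over an alphabet $A$ have at most $(m+1)^{|A|}$ types. The number of words of type $\pi$ lies between $(m+1)^{-|A|}e^{mH(\pi)}$ and $e^{mH(\pi)}$.

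### A. An event depending only on the graph

Fix an integer $k$ and put $\Sigma=\mathcal Q^k$. For $y\in\Sigma^n$, let $\pi_y$ be its type. We may read $y^{(\ell)}\in\Sigma^N$ as a word of length $k$ over $\mathcal Q^N$.

Let $u$ be the distribution on such words that picks a type uniformly and then a word of that type uniformly. For every distribution $\mu$ on $\mathcal Q^N$,
$$u\ge(k+1)^{-Q^N}\mu^{\otimes k}. \tag{8}$$
Define
$$\omega(y)=e^{(d-1)nH(\pi_y)}\prod_\ell u(y^{(\ell)}),\qquad Z=\sum_{y\in\Sigma^n}\omega(y).$$

For fixed $y$, the concatenation of the $y^{(\ell)}$ is uniform over the words of type $\pi_y$ in $\Sigma^{nd}$. The product of the $u$'s sums to at most $1$ over these words. Hence
$$\mathbb E\,\omega(y)\le(nd+1)^{|\Sigma|}e^{-nH(\pi_y)}.$$
Summing type by type gives $\mathbb EZ\le(nd+1)^{2|\Sigma|}$. So $Z\le e^n$ with probability tending to one. Fix a graph with this property.

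### B. Independent copies

Let $X$ be arbitrary, and let $Y\in\Sigma^n$ consist of $k$ independent copies of $X$. Jensen's inequality gives $H(Y)+\mathbb E\log\omega(Y)\le\log Z$. By (8),
$$
kH(X)\le k\sum_\ell H(X^{(\ell)})-(d-1)n\,\mathbb EH(\pi_Y)+n+LQ^N\log(k+1). \tag{9}
$$

Let $S$ be a list of $|\Sigma|$ independent uniform neurons. For $v\in\Sigma$, let $K_v$ count the entries $j$ of $S$ with $Y_j=v$. The numbers $(K_v+1)/(2|\Sigma|)$ form a distribution determined by $Y_S$. Using it to predict each $Y_j$ gives
$$
\frac1n\sum_j\mathbb E_SH(Y_j\mid Y_S)\le\mathbb E\sum_v\pi_Y(v)\log\frac{2|\Sigma|}{K_v+1}\le\mathbb EH(\pi_Y)+\log2.
$$
The last step is (3), since $K_v\sim\operatorname{Bin}(|\Sigma|,\pi_Y(v))$ given $Y$.

Independence of the copies gives $H(Y_j\mid Y_S)=kH(X_j\mid X_S)$. Substituting in (9), every $X$ satisfies
$$
H(X)\le\sum_\ell H(X^{(\ell)})-(d-1)\sum_j\mathbb E_SH(X_j\mid X_S)+\delta_kn, \tag{10}
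$$
where $\delta_k=\big(1+\frac dNQ^N\log(k+1)+d\log2\big)/k$ tends to zero as $k$ grows.

### C. Conditioning both sums on the same set

Draw $k$ independent lists as above, and let $S_r$ be the union of the first $r$. The numbers $h_r=\sum_j\mathbb EH(X_j\mid X_{S_r})$ are nonincreasing and lie in $[0,n\log Q]$. So some $0\le r<k$ has $h_r-h_{r+1}\le(n\log Q)/k$.

Apply (10) to the conditional law of $X$ given $X_{S_r}$, using list $r+1$ as $S$, and average. Since $H(X_{S_r})\le k|\Sigma|\log Q$,
$$
H(X)\le\sum_\ell\mathbb EH(X^{(\ell)}\mid X_{S_r})-(d-1)h_r+\Big(\delta_k+\frac{d\log Q}k\Big)n+k|\Sigma|\log Q.
$$
Choose $k$ large and then $n$ large, both independently of $X$, so that the last two terms total at most $\delta n$. The inequality holds on average over $S_r$, so it holds for some realization. ∎
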